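\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\boldeta}{\bm{\eta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf A Short Proof of Estimation Consistency\\ for Cholesky Matrix Penalization}
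\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
We give a short, self-contained proof of the theorem of Nghiem, Hui, M\"uller and Welsh that the Cholesky matrix penalization estimator for sliced inverse regression recovers the central subspace at the rate $\{s\log(p)/(n\lambda_d)\}^{1/2}$. We compare the estimator with the least squares fit of the slice indicators on the true sufficient predictors. This leaves a single noise term, and the randomness of the slices can then be handled with second moments alone. No concentration inequality for the sliced covariance matrix and no analysis of angles between projected eigenvectors is needed. The proof imposes no condition on the gaps or ratios of the signal eigenvalues, and it covers Gaussian predictors as well as elliptical predictors with slightly more than four moments.
\end{quotation}

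\section{Introduction}

Suppose that a real outcome $y$ depends on a predictor $\bX=(X_1,\ldots,X_p)^\top$ through the multiple index model
\begin{equation}
y=f(\bB^\top\bX,\varepsilon),
\label{eq:model}
\end{equation}
in which the link $f$ and the $p\times d$ matrix $\bB$ are unknown and $\varepsilon$ is independent of $\bX$. The object to be estimated is the central subspace $\col(\bB)$, of dimension $d$, and the classical estimator is sliced inverse regression (SIR; \citealp{li1991}). If only $s$ rows of $\bB$ are non-zero, one hopes for an error governed by $s$ rather than $p$. Methods with this aim include the screening procedure of \citet{lin2018}, the convex program of \citet{tan2018} and the Lasso SIR of \citet{lin2019}. \citet{nghiem2022} introduced Cholesky matrix penalization (CHOMP). Their main consistency result, Theorem~1 of that paper, bounds its error by a multiple of $\{s\log(p)/(n\lambda_d)\}^{1/2}$, where $\lambda_d$ measures the weakest direction of the signal.

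Most of the proof of that theorem lies in earlier papers. It combines a Lasso inequality on a cone with four results quoted from \citet{lin2019}: a restricted eigenvalue bound, a bound on the score at a vector built from a projected sample eigenvector, a bound on the lengths of such vectors, and a bound on the angles between them. A Gram--Schmidt argument concludes. The analysis of \citet{lin2019} rests in turn on the ``key lemma'' of \citet{lin2018}, an exponential deviation inequality for quadratic forms in the dependent slice means. Later, \citet{huang2023} proved the key lemma under a weaker stability condition, and \citet{nghiem2024} carried the projected eigenvector argument over to endogenous covariates. We know of no proof of the theorem that avoids this route.

In this paper, we prove the theorem directly, using three observations. First, regressing the slice indicators on $\bB^\top\bX$ yields vectors in $\col(\bB)$ at which the score is a single conditionally sub-Gaussian term. Second, the only other fact needed about the slices is that the $d$th sample eigenvalue is at least a constant multiple of $\lambda_d$. Once the signal is standardized, this follows from the Chebyshev and Cauchy--Schwarz inequalities, which replace the key lemma. Finally, our comparison vectors inherit their linear independence from the orthonormal sample eigenvectors, so lengths and angles never have to be studied. The only non-elementary input is the textbook consistency of a sub-Gaussian sample covariance matrix when $p/n\to0$.

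Several ingredients are borrowed. The view of SIR as least squares with a transformed outcome is due to \citet{chen1998}, and splitting $\bX$ into its part along the sufficient predictors and a remainder is standard in this literature \citep{li1991,lin2019}. Conditioning on least squares residuals to control a Lasso score comes from the primal--dual witness argument of \citet{wainwright2009}, which \citet{neykov2016} adapted to single index models. Those authors regress on the $s$ active covariates, whereas we regress on the $d$ indices. Lemma~\ref{lem:lasso} is a variant of the usual Lasso inequality \citep{bickel2009}, and our last step is a classical perturbation bound for projections \citep{stewart1990}.

We write $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ for the usual vector norms. For a matrix $\mathbf A$, the symbols $\norm{\mathbf A}_2$, $\norm{\mathbf A}_F$, $\sigma_d(\mathbf A)$, $\mathbf A^+$ and $\cP(\mathbf A)$ stand for its operator norm, Frobenius norm, $d$th largest singular value, Moore--Penrose inverse, and the orthogonal projection onto its column space. The relation $\succeq$ is the positive semidefinite order. ``With high probability'' means with probability tending to one as $n\to\infty$.

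\section{A review of sliced inverse regression and CHOMP}

Let $\bX$ be elliptical with mean zero and covariance matrix $\bSigma$, so that the law of $\bxi=\bSigma^{-1/2}\bX$ is invariant under orthogonal transformations. Put $\bm m(y)=\E(\bX\mid y)$ and $\bLambda=\var\{\bm m(y)\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bLambda$, with orthonormal eigenvectors $\boldeta_j$.

Given independent observations $(\bx_i,y_i)$, $i=1,\ldots,n$, from \eqref{eq:model}, order the indices by outcome, breaking ties by index, and cut them into consecutive slices $J_1,\ldots,J_H$. The slices depend on the outcomes only. Define
\[
\hat\bSigma=\frac1n\sum_{i=1}^n\bx_i\bx_i^\top,\qquad
\bar\bx_h=\frac1{|J_h|}\sum_{i\in J_h}\bx_i,\qquad
\hat\bLambda=\frac1H\sum_{h=1}^H\bar\bx_h\bar\bx_h^\top,
\]
and let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat\boldeta_j$ be the eigenvalues and orthonormal eigenvectors of $\hat\bLambda$. With the Cholesky factorization $\hat\bSigma=\hat{\bm L}\hat{\bm L}^\top$, the CHOMP estimator $\hat\bB$ has columns
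\begin{equation}
\hat\bbeta_j=\arg\min_{\bbeta}\ \tfrac12\norm{\hat{\bm L}^\top\bbeta-\hat{\bm L}^{-1}\hat\boldeta_j}_2^2+\mu_j\norm{\bbeta}_1,\qquad j=1,\ldots,d.
\label{eq:chomp}
\end{equation}
We use \eqref{eq:chomp} only through its first-order condition
\begin{equation}
\hat\bSigma\hat\bbeta_j=\hat\boldeta_j-\mu_j\bm z_j,\qquad
\norm{\bm z_j}_\infty\le1,\qquad z_{jk}\hat\beta_{jk}=|\hat\beta_{jk}|\quad(k=1,\ldots,p).
\label{eq:kkt}
\end{equation}

\section{Theoretical Results}

The model may change with $n$, and $p\to\infty$. Constants do not depend on $n$. The conditions of \citet{nghiem2022} are as follows, with the sliced stability condition written out \citep[Definition~1 and Remark~1]{lin2018}.
\begin{enumerate}[label=(C\arabic*)]
\item The eigenvalues of $\bSigma$ lie between two positive constants $C_{\min}$ and $C_{\max}$.
\item $\lambda_d>0$.
\item There are positive constants $\gamma_1<1<\gamma_2$, $\gamma_3$ and $\vartheta$ such that, whenever intervals $I_1,\ldots,I_H$ partition $\mathbb R$ and each $\pi_h=\pr(y\in I_h)$ lies in $[\gamma_1/H,\gamma_2/H]$,
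\[
\frac1H\sum_{h=1}^H\var\{\bm v^\top\bm m(y)\mid y\in I_h\}\le\gamma_3H^{-\vartheta}\,\bm v^\top\bLambda\bm v\qquad\text{for all }\bm v\in\mathbb R^p.
\]
\end{enumerate}

Their theorem also inherits two standing conventions from \citet[Section~3]{lin2019}, whose results it quotes. The first is that $d$ and $H$ are fixed and $H$ is sufficiently large; for us, $\gamma_2\gamma_3H^{-\vartheta}\le1/2$ suffices. The slices have roughly equal sizes, in the sense that for some partition as in (C3), listed from left to right,
\begin{equation}
|J_h|/n=\pi_h+o_p(1),\qquad h=1,\ldots,H.
\label{eq:slices}
\end{equation}
For a continuous outcome, this partition is given by quantiles. A categorical outcome with one slice per category, and category probabilities bounded away from zero, is covered too. In that case the variances in (C3) vanish and $H$ need not be large.

The second convention is that $\bX$ is Gaussian, which \citet{lin2019} remark can be relaxed to sub-Gaussian elliptical. We need only the following weaker condition.
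\begin{enumerate}
\item[(C0)] There are constants $\alpha>4$ and $K$ such that $\E|\xi_1|^\alpha\le K$.
\end{enumerate}
Some tail condition is unavoidable: Section~\ref{sec:example} shows that the conclusion fails for a multivariate $t$ predictor with three degrees of freedom.

Let $S$ index the non-zero rows of $\bB$ and let $s=|S|$. Every vector in $\col(\bB)$ vanishes outside $S$.

\begin{theorem}\label{thm:main}
Suppose that (C0)--(C3) hold, that $d$ is known, and that $n\lambda_d\ge p^\nu$ for some $\nu>1$. There is a constant $M_0$ with the following property. If $\mu_j=M\{\log(p)/(n\hat\lambda_j)\}^{1/2}$ for a constant $M\ge M_0$, then with high probability $\hat\bB$ has rank $d$ and
\begin{equation}
\norm{\cP(\hat\bB)-\cP(\bB)}_F\le C\left\{\frac{s\log(p)}{n\lambda_d}\right\}^{1/2},
\label{eq:rate}
\end{equation}
where $C=16(6d\gamma_2)^{1/2}MC_{\max}/C_{\min}$.
\end{theorem}

Taking $n\lambda_d=p^\nu$ gives Theorem~1 of \citet{nghiem2022}, in both the Frobenius and the operator norm. Because $\lambda_d\le C_{\max}$, the hypotheses imply
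\begin{equation}
p\log(p)/(n\lambda_d)\to0,\qquad p/n\to0.
\label{eq:growth}
\end{equation}
The signal $\lambda_d$ may tend to zero, eigenvalues may coincide, and the ratio $\lambda_1/\lambda_d$, which \citet{lin2019} assume to be bounded, may diverge. Sections~\ref{sec:lemmas} and~\ref{sec:proof} of the Supplementary Material contain the whole proof.

\section{Discussion}

The choice of comparison vector is what shortens the argument. The earlier proof applies $\bSigma^{-1}$ to a projection of $\hat\boldeta_j$, so its score contains both an eigenvector error and an error in $\hat\bSigma$. Least squares produces the factor $\hat\bSigma$ exactly, and the same fit serves every combination of slice means. We therefore never ask which population vector $\hat\boldeta_j$ approximates.

The Lasso SIR estimator also satisfies \eqref{eq:kkt}, as \citet{nghiem2022} observed, so Theorem~\ref{thm:main} applies to it as well. For that estimator and Gaussian predictors, \citet{lin2019} also reach $1/2<\nu\le1$ and give an explicit failure probability. Neither is part of the CHOMP theorem, and we do not recover them. The separate results of \citet{nghiem2022} on adaptive weights and on the choice of tuning parameter are not considered here.

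\newpage
\appendix
\begin{center}\bfseries\Large Supplementary Material\end{center}

\section{Auxiliary Lemma and Propositions}\label{sec:lemmas}

We start with a deterministic bound.

\begin{lemma}\label{lem:lasso}
Suppose that $\hat\bSigma\succeq c\bI$ with $c>0$, that $\tilde\bbeta_j$ vanishes outside $S$, and that $\norm{\hat\boldeta_j-\hat\bSigma\tilde\bbeta_j}_\infty\le\mu_j$. Then $\norm{\hat\bbeta_j-\tilde\bbeta_j}_2\le2\mu_js^{1/2}/c$.
\end{lemma}

The following propositions hold under the hypotheses of Theorem~\ref{thm:main}. The first two supply the assumptions of the lemma, and the third bounds the tuning parameters.

\begin{proposition}\label{prop:cov}
With high probability, $\hat\bSigma\succeq\bSigma/2$ and $\norm{\hat\bSigma\cP(\bB)}_2\le2C_{\max}$.
\end{proposition}

\begin{proposition}\label{prop:score}
There is a constant $M_0$ such that, with high probability, for each $j$ with $\hat\lambda_j>0$ some $\tilde\bbeta_j\in\col(\bB)$ satisfies
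\[
\norm{\hat\boldeta_j-\hat\bSigma\tilde\bbeta_j}_\infty\le M_0\{\log(p)/(n\hat\lambda_j)\}^{1/2}.
\]
\end{proposition}

\begin{proposition}\label{prop:eig}
With high probability, $\hat\lambda_d\ge\lambda_d/(3\gamma_2)$.
\end{proposition}

We use two elementary facts about spherical laws. First, if $\bm\omega$ is uniform on the sphere of radius $q^{1/2}$ in $\mathbb R^q$, then
\begin{equation}
\E\exp(\bm v^\top\bm\omega)\le\exp(\norm{\bm v}_2^2/2).
\label{eq:sphere}
\end{equation}
Indeed, a standard Gaussian vector has the form $\tau\bm\omega$ with $\tau$ independent of $\bm\omega$ and $\E\tau^{2k}\ge(\E\tau^2)^k=1$, so the two power series compare term by term. Second, every coordinate of $\bxi$ in any orthonormal basis has the law of $\xi_1$. By Jensen's inequality, the root mean square of any set of such coordinates has second moment $1$, and fourth and $\alpha$th moments at most $K$.

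\subsection{Proof of Lemma~\ref{lem:lasso}}

Put $\bdelta=\hat\bbeta_j-\tilde\bbeta_j$ and $\bm e=\hat\boldeta_j-\hat\bSigma\tilde\bbeta_j$. By \eqref{eq:kkt}, $\hat\bSigma\bdelta=\bm e-\mu_j\bm z_j$. For $k\notin S$ we have $\delta_k=\hat\beta_{jk}$, so $\delta_k(e_k-\mu_jz_{jk})=\delta_ke_k-\mu_j|\delta_k|\le0$. Hence
\[
c\norm{\bdelta}_2^2\le\bdelta^\top\hat\bSigma\bdelta\le2\mu_j\sum_{k\in S}|\delta_k|\le2\mu_js^{1/2}\norm{\bdelta}_2,
\]
which gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:cov}}

We use the following standard fact \citep[Theorem~6.5]{wainwright2019}. Let $\bm Z,\bm Z_1,\ldots,\bm Z_n$ be independent, identically distributed vectors in $\mathbb R^p$ with $\E\exp(\bm v^\top\bm Z)\le\exp(c\norm{\bm v}_2^2)$ for all $\bm v$ and a constant $c$. If $p/n\to0$, then $\norm{n^{-1}\sum_i\bm Z_i\bm Z_i^\top-\E\bm Z\bm Z^\top}_2=o_p(1)$. For Gaussian predictors this already proves the proposition.

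In general, write $\bxi=\tau\bm\omega$ with $\tau^2=\norm{\bxi}_2^2/p$ and $\bm\omega$ independent of $\tau$, and truncate: $\bm Z=\bxi\,1(\tau^2\le4K)$. The fact applies to $\bm Z$ by \eqref{eq:sphere}, and
\[
\E\bm Z\bm Z^\top=\E\{\tau^21(\tau^2\le4K)\}\bI\succeq\{1-\E\tau^4/(4K)\}\bI\succeq\tfrac34\bI.
\]
Thus $\bSigma^{-1/2}\hat\bSigma\bSigma^{-1/2}\succeq n^{-1}\sum_i\bm Z_i\bm Z_i^\top\succeq\bI/2$ with high probability. The second claim follows from Markov's inequality, since
\[
\E\norm{(\hat\bSigma-\bSigma)\cP(\bB)}_F^2\le n^{-1}\E\{\norm{\bX}_2^2\norm{\cP(\bB)\bX}_2^2\}\le dKC_{\max}^2\,p/n
\]
and the right side tends to zero. \qed

\subsection{Proof of Proposition~\ref{prop:score}}

Choose the basis $\bB$ so that $\bB^\top\bSigma\bB=\bI_d$, and complete $\bSigma^{1/2}\bB$ to an orthogonal matrix $(\bSigma^{1/2}\bB,\mathbf O)$. With $\bm u_i=\bB^\top\bx_i$ and $\bm\zeta_i=\mathbf O^\top\bSigma^{-1/2}\bx_i$, we have
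\[
\bx_i=\bSigma\bB\bm u_i+\bm w_i,\qquad \bm w_i=\bSigma^{1/2}\mathbf O\bm\zeta_i.
\]
Let $\rho_i^2=\norm{\bm\zeta_i}_2^2/(p-d)$, and let $\mathcal F$ be generated by all the $(y_i,\bm u_i,\rho_i)$. By \eqref{eq:model}, an orthogonal transformation of $\bm\zeta_i$ does not change the law of $(y_i,\bm u_i,\bm\zeta_i)$. Given $\mathcal F$, the $\bm\zeta_i$ are therefore independent and uniform on spheres, and \eqref{eq:sphere} gives
\begin{equation}
\E\{\exp(tw_{ik})\mid\mathcal F\}\le\exp(t^2C_{\max}\rho_i^2/2),\qquad t\in\mathbb R.
\label{eq:mgf}
\end{equation}

Now regress each slice indicator on the $\bm u_i$ by least squares:
\[
1(i\in J_h)=\bm u_i^\top\bm\theta_h+r_{ih},\qquad\sum_{i=1}^nr_{ih}\bm u_i=\bm0.
\]
The residuals $r_{ih}$ are $\mathcal F$-measurable. Multiplying by $\bx_i$ and averaging gives the exact identity
\begin{equation}
\frac{|J_h|}{n}\,\bar\bx_h=\hat\bSigma\bB\bm\theta_h+\frac1n\sum_{i=1}^nr_{ih}\bm w_i.
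\label{eq:identity}
\end{equation}
The fitted values have mean square $\bm\theta_h^\top\bB^\top\hat\bSigma\bB\bm\theta_h\le1$, so $\norm{\bm\theta_h}_2^2\le2$ with high probability by Proposition~\ref{prop:cov}. Hence, with high probability,
\begin{equation}
\max_h\frac1n\sum_{i=1}^nr_{ih}^2\rho_i^2\le\frac1n\sum_{i=1}^n(2+4\norm{\bm u_i}_2^2)\rho_i^2\le K_1:=3+4dK.
\label{eq:weights}
\end{equation}
The last step is the weak law of large numbers: by Cauchy--Schwarz, the summands have mean at most $2+4dK$ and bounded moments of order $\alpha/4>1$.

The event \eqref{eq:weights} belongs to $\mathcal F$. On it, \eqref{eq:mgf} and the Chernoff bound show that each coordinate of $n^{-1}\sum_ir_{ih}\bm w_i$ exceeds $2\{K_1C_{\max}\log(p)/n\}^{1/2}$ in absolute value with conditional probability at most $2p^{-2}$. There are $pH$ such coordinates, and $|J_h|/n\ge\gamma_1/(2H)$ with high probability by \eqref{eq:slices}. So, with $M_0=4H(K_1C_{\max})^{1/2}/\gamma_1$, identity \eqref{eq:identity} gives with high probability, for all $h$,
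\[
\bar\bx_h=\hat\bSigma\bm b_h+\bm e_h,\qquad\bm b_h\in\col(\bB),\qquad\norm{\bm e_h}_\infty\le M_0\{\log(p)/n\}^{1/2}.
\]

Finally, the equation $\hat\bLambda\hat\boldeta_j=\hat\lambda_j\hat\boldeta_j$ says that $\hat\boldeta_j=\sum_hc_{jh}\bar\bx_h$, where $c_{jh}=\bar\bx_h^\top\hat\boldeta_j/(H\hat\lambda_j)$. By Cauchy--Schwarz,
\[
\sum_{h=1}^H|c_{jh}|\le\hat\lambda_j^{-1}(\hat\boldeta_j^\top\hat\bLambda\hat\boldeta_j)^{1/2}=\hat\lambda_j^{-1/2}.
\]
The vector $\tilde\bbeta_j=\sum_hc_{jh}\bm b_h$ therefore has the required property. \qed

\subsection{Proof of Proposition~\ref{prop:eig}}

Let $\bT$ have columns $\lambda_j^{-1/2}\boldeta_j$, $j=1,\ldots,d$, so that $\bT^\top\bLambda\bT=\bI_d$ and $\norm{\bT}_2^2=1/\lambda_d$. The standardized curve $\bm g(y)=\bT^\top\bm m(y)$ has mean zero and covariance $\bI_d$. For the partition in \eqref{eq:slices}, put $\bm g_h=\E\{\bm g(y)\mid y\in I_h\}$. The law of total variance, (C3) and the choice of $H$ give
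\begin{equation}
\bI_d\succeq\sum_h\pi_h\bm g_h\bm g_h^\top=\bI_d-\sum_h\pi_h\var\{\bm g(y)\mid y\in I_h\}\succeq\tfrac12\bI_d.
\label{eq:anova}
\end{equation}
In particular, the $\bm g_h$ are bounded.

Let $J_h^0=\{i:y_i\in I_h\}$. The $J_h$ and the $J_h^0$ both cut the ordered sample into consecutive blocks of sizes $n\pi_h+o_p(n)$, so the symmetric difference $J_h\triangle J_h^0$ has $o_p(n)$ elements. Write
\begin{align*}
\frac{|J_h|}{n}\bT^\top\bar\bx_h-\pi_h\bm g_h
={}&\frac1n\sum_{i\in J_h}\bT^\top\{\bx_i-\bm m(y_i)\}
+\frac1n\Big\{\sum_{i\in J_h}\bm g(y_i)-\sum_{i\in J_h^0}\bm g(y_i)\Big\}\\
&+\Big\{\frac1n\sum_{i\in J_h^0}\bm g(y_i)-\pi_h\bm g_h\Big\}.
\end{align*}
Given the outcomes, the first term is a sum of independent centered vectors, so its expected squared norm is at most $dC_{\max}/(n\lambda_d)\to0$. By Cauchy--Schwarz, the second has norm at most
\[
\Big(\frac{|J_h\triangle J_h^0|}{n}\Big)^{1/2}\Big(\frac1n\sum_{i=1}^n\norm{\bm g(y_i)}_2^2\Big)^{1/2}=o_p(1)\,O_p(1).
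\]
The third is a centered average of independent copies of $\bm g(y)1(y\in I_h)$, with expected squared norm at most $d/n$. Hence $\bT^\top\bar\bx_h=\bm g_h+o_p(1)$.

Since $1/H\ge\pi_h/\gamma_2$, it follows from \eqref{eq:anova} that, with high probability,
\[
\bT^\top\hat\bLambda\bT=\frac1H\sum_h\bm g_h\bm g_h^\top+o_p(1)\succeq\frac{1}{3\gamma_2}\bI_d.
\]
Then $\bm v^\top\hat\bLambda\bm v\ge\lambda_d\norm{\bm v}_2^2/(3\gamma_2)$ on the $d$-dimensional space $\col(\bT)$, and the min--max principle completes the proof. \qed

\section{Proof of the Main Theorem}\label{sec:proof}

Work on the intersection of the events in Propositions~\ref{prop:cov}--\ref{prop:eig}, and put $\tilde\bB=(\tilde\bbeta_1,\ldots,\tilde\bbeta_d)$. By Proposition~\ref{prop:eig}, every $\mu_j$ is at most
\[
\mu=M\{3\gamma_2\log(p)/(n\lambda_d)\}^{1/2},
\]
and $p^{1/2}\mu\to0$ by \eqref{eq:growth}. As $M\ge M_0$, Lemma~\ref{lem:lasso} applies with $c=C_{\min}/2$ and yields
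\begin{equation}
\norm{\hat\bB-\tilde\bB}_F\le4(ds)^{1/2}\mu/C_{\min}\to0.
\label{eq:close}
\end{equation}

By Proposition~\ref{prop:score}, the matrix $\hat\bSigma\tilde\bB$ lies within Frobenius distance $(dp)^{1/2}\mu\to0$ of $(\hat\boldeta_1,\ldots,\hat\boldeta_d)$, whose columns are orthonormal. So, for large $n$,
\[
\tfrac12\le\sigma_d(\hat\bSigma\tilde\bB)\le\norm{\hat\bSigma\cP(\bB)}_2\,\sigma_d(\tilde\bB)\le2C_{\max}\,\sigma_d(\tilde\bB).
\]
Thus $\tilde\bB$ is a basis of $\col(\bB)$, with $\cP(\bB)=\tilde\bB\tilde\bB^+$ and $\norm{\tilde\bB^+}_2\le4C_{\max}$. By \eqref{eq:close}, $\hat\bB$ also has rank $d$ for large $n$.

The projections $P=\cP(\bB)$ and $\hat P=\cP(\hat\bB)$ then satisfy $\norm{\hat P-P}_F^2=2d-2\operatorname{tr}(\hat PP)=2\norm{(\bI-\hat P)P}_F^2$. Since $(\bI-\hat P)\hat\bB=\bm0$,
\[
\norm{\hat P-P}_F=2^{1/2}\norm{(\bI-\hat P)(\tilde\bB-\hat\bB)\tilde\bB^+}_F\le16(2ds)^{1/2}\mu\,C_{\max}/C_{\min},
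\]
which is \eqref{eq:rate}. \qed

\section{Two remarks on the assumptions}\label{sec:example}

Nothing in this section is used in the proof above.

\subsection{Centering at the sample mean}

The theorem still holds if each $\bx_i$ is replaced by $\bx_i-\bar\bx$. This changes $\hat\bSigma$ by a matrix of norm $O_p(p/n)$ and $\bT^\top\bar\bx_h$ by $O_p\{(n\lambda_d)^{-1/2}\}$, which the proofs of Propositions~\ref{prop:cov} and~\ref{prop:eig} absorb. In Proposition~\ref{prop:score}, add an intercept to the regression. The residuals then also sum to zero, so \eqref{eq:identity} holds for the centered data. Moreover $r_{ih}^2\le2+4\norm{\bm u_i-\bar{\bm u}}_2^2$ with high probability and $\bar{\bm u}=o_p(1)$, so the bound $K_1$ in \eqref{eq:weights} remains valid.

\subsection{A tail condition cannot be omitted}

Let $\bX=R\bm G$, where $\bm G\sim N(\bm0,\bI_p)$ and $R^{-2}\sim\chi_3^2$ are independent, so that $\bSigma=\bI_p$. Let $y=\sign(X_1)\varepsilon$ with $\varepsilon$ uniform on $(0,1)$. Then $d=s=1$, $\bB=(1,0,\ldots,0)^\top$ and $\bm m(y)=\sign(y)\E|X_1|\,\bB$, so $\lambda_1$ is a positive constant. Only the interval containing zero contributes to (C3), which therefore holds with $\gamma_3=\vartheta=1$. Take $p=\lfloor(n\lambda_1)^{1/9}\rfloor$ and put $a_n=\{\log(p)/n\}^{1/2}$. We show that, for any positive constants $M$ and $C$, the probability of \eqref{eq:rate} tends to zero.

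Independent centered variables satisfy $\E|\sum_iV_i|^{4/3}\le2\sum_i\E|V_i|^{4/3}$ \citep{vonbahr1965}. The entries of $\bX\bX^\top$ have bounded moments of order $4/3$, so $\norm{\hat\bSigma-\bI}_2=O_p(p^2n^{-1/4})=o_p(1)$. Proposition~\ref{prop:eig} did not use (C0), so $\mu_1=O_p(a_n)$. Since $\E(X_2\mid y)=0$, we also have $\hat\eta_{12}^2\le\hat\Lambda_{22}/\hat\lambda_1=O_p(1/n)$. By \eqref{eq:kkt}, $\norm{\hat\bbeta_1}_2=1+o_p(1)$ and the second coordinate of $\hat\bSigma\hat\bbeta_1$ is $O_p(a_n)$. On the event \eqref{eq:rate} we have $\norm{\hat\bbeta_1-\hat\beta_{11}\bB}_2=O_p(a_n)$, and hence $\hat\Sigma_{21}=O_p(a_n)$ on that event.

However, given all the $R_i$ and $G_{i1}$, the entry $\hat\Sigma_{21}$ is centered Gaussian with standard deviation at least $n^{-1}\max_iR_i^2|G_{i1}|$. For some $c>0$ and all $t\ge1$ we have $\pr(R^2|G_1|>t)\ge ct^{-3/2}$, so this standard deviation exceeds $n^{-2/5}$ with high probability. Since $a_n=o(n^{-2/5})$, the ratio $|\hat\Sigma_{21}|/a_n$ tends to infinity in probability, and the probability of \eqref{eq:rate} tends to zero.

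\end{document}
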